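# Localization and Bandwidth Choice in Profile Likelihood Estimation with Nonignorable Nonresponse

Claude

*Autonomous unpublished manuscript*

## Abstract

Under nonignorable nonresponse, one would like to estimate a mean at the $\sqrt n$ rate without specifying how response depends on the outcome. Sang and Morikawa (2018) propose a kernel profile likelihood method, computed by an EM algorithm, for this purpose. We derive the asymptotic behavior of its fixed points when response depends on the outcome alone. We assume a bounded outcome, a parametric respondents' density that is positive, analytic and complete, and a source condition on the target.

Provided two explicit constants are nonzero, no bandwidth $h\asymp n^{-b}$ with $0<b<1$ gives a centered normal limit at the $\sqrt n$ rate. Undersmoothing fails because of Anderson localization. The estimated nonresponse odds collapse onto a set of vanishing length, and we obtain the resulting bias with its exact constant. Under an additional stability condition, centered normality does hold in the narrow window $(\log n)^{-2+\epsilon}\le nh^4\to0$. We also give a modified algorithm that allows covariates in the response model. Under a further source and rank condition, it has a $\sqrt n$-normal fixed point for every $h=o(n^{-1/4})$.

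## 1 Introduction

Nonresponse is nonignorable when the chance of observing an outcome depends on the outcome itself. The form of this dependence determines the selection bias, and it is the part of the model about which the data say least. There is therefore good reason to leave it unspecified.

To describe earlier work, let $Y$ be the outcome, $X$ the fully observed covariates and $\delta$ the response indicator. Riddles, Kim and Im (2016) combine a parametric response model with a model for $f(y\mid x,\delta=1)$, which can be checked on the respondents. Kim and Yu (2011), Shao and Wang (2016) and Lee, Morikawa and Kim (2026) leave the covariate part of the response model unspecified, but keep the outcome part parametric. D'Haultfœuille (2010) identifies an unspecified outcome part through an instrument and a completeness condition.

Sang and Morikawa (2018) put an unspecified function $g(Y)$ in a logistic response model. They fit it by inserting the kernel profile likelihood of Severini and Wong (1992) into an EM algorithm with fractional imputation (Kim, 2011), and they state that the weighted estimator is $\sqrt n$-normal. Their Appendix D, however, treats $\hat g-g$ as uniformly $o_p(n^{-1/2})$. Later $\sqrt n$ theory concerns different estimators, based on sieves (Li, Miao and Tchetgen Tchetgen, 2023) or penalized minimax fitting (Bennett et al., 2023).

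The algorithm is a relative of the smoothed EM, or EMS, algorithm (Silverman et al., 1990; Fan, Stafford and Brown, 2011). For EMS, fixed points are known to exist (Crucinio, Doucet and Johansen, 2023), and convergence rates are known for a nonlinearly smoothed variant (Eggermont and LaRiccia, 1995). We know of no distribution theory that covers the estimator of Sang and Morikawa.

Standard kernel theory suggests that undersmoothing, $nh^4\to0$, is all that is missing (Newey and McFadden, 1994). We show that this is false. Suppose that response depends on $Y$ alone, that Conditions (C1)–(C5) of Section 4 hold, and that $h\to0$ with $nh\ge n^c$ for some $c>0$. Then every fixed point behaves as follows, with explicit constants $B_1,B_2$ and kernel variance $\mu_2$.

| Bandwidth | Behavior of $\hat g$ | Asymptotic bias of the estimated mean |
|---|---|---|
| $\liminf nh^4>0$ | uniformly consistent | $B_1h^2$ |
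| $(\log n)^{-2+\epsilon}\le nh^4\to0$, with (C6) | uniformly consistent | $o(n^{-1/2})$ |
| $nh^4\to0$ faster than every power of $1/\log n$ | tends to $+\infty$ in measure | $B_2\{\log^2(nh^4)/(32\mu_2n^2h^2)\}^{1/3}$ |

The last bias is of larger order than $n^{-1/2}$ when $B_2\ne0$. So when $B_1B_2\neq0$, every valid bandwidth is $o(n^{-1/4})$ but lies within a logarithmic factor of $n^{-1/4}$.

The cause is that a fixed point is the ground state of a random Schrödinger operator, whose potential is the sampling noise in the respondents' outcomes. For white noise potentials, McKean (1994) found the ground state energy, and Dumaz and Labbé (2020) proved localization of the ground state. Our operator is nonlocal and its potential depends on the solution, so we prove the required estimates directly. Knowing the cause also suggests a remedy, which is to replace the respondents' outcomes by imputed values in the smoothing step.

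Section 2 sets up the model, and Section 3 describes the algorithm and its modification. Section 4 states the results, Section 5 gives an example, and Section 6 discusses what remains open. The proofs are in the Appendix.

## 2 Setup

Let $(x_i,y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,\delta)$, where $Y\in[0,1]$ is observed only if $\delta=1$. The target is $\theta_0=E\{\tau(Y)\}$ for a known function $\tau$, and we put $U=\tau-\theta_0$. With $X=(X_1,X_2)$, the response model is
$$
\mathrm{pr}(\delta=1\mid x,y)=\frac{\exp\{x_1^T\phi+g(y)\}}{1+\exp\{x_1^T\phi+g(y)\}}. \tag{1}
$$
We write $r=e^{-g}$ and mark true values by a subscript 0. When $X_1$ is absent we call (1) the *outcome-only model*. The response mechanisms in the application of Sang and Morikawa are of this type.

The respondents' density is $f(y\mid x;\eta_0)$, estimated by $\hat f(y\mid x)=f(y\mid x;\hat\eta)$. Define
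$$
Fv(x)=\int f(y\mid x;\eta_0)v(y)\,dy,\qquad \hat Fv(x)=\int\hat f(y\mid x)v(y)\,dy .
$$
Unmarked integrals are over $[0,1]$. Bayes' rule gives
$$
f(y\mid x,\delta=0)=\frac{f(y\mid x;\eta_0)r_0(y)}{Fr_0(x)},\qquad
\frac{\mathrm{pr}(\delta=0\mid x)}{\mathrm{pr}(\delta=1\mid x)}=e^{-x_1^T\phi_0}Fr_0(x). \tag{2}
$$
Let $p(y)=E\{\delta e^{-X_1^T\phi_0}f(y\mid X;\eta_0)\}$. In the outcome-only model, $p$ is the sub-density of the observed outcomes. We write $\mathbb P_n$ for the sample average and $E_0$ for expectation given $\delta=0$.

## 3 Proposed method

Let $K_h(t)=K(t/h)/h$, $\mu_2=\int_{\mathbb R}t^2K(t)\,dt$ and $\kappa=\mu_2h^2/2$. Define
$$
Sv(y)=\int K_h(y-z)v(z)\,dz,\quad \hat p(y)=\mathbb P_n\{\delta K_h(y-Y)\},\quad
A_r(y)=\mathbb P_n\Big\{(1-\delta)\frac{\hat f(y\mid X)}{\hat Fr(X)}\Big\}.
$$
In the outcome-only model, the algorithm of Sang and Morikawa has three steps, of which the last two are iterated.

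- *I-Step:* For each nonrespondent, draw $y^*_{i1},\dots,y^*_{iM}$ from $\hat f(\cdot\mid x_i)$.
- *W-Step:* Give these values weights $w_{ij}\propto r(y^*_{ij})$ that sum to one.
- *M-Step:* Maximize the local likelihood. This replaces $r(y)$ by $n^{-1}\sum_i(1-\delta_i)\sum_jw_{ij}K_h(y-y^*_{ij})/\hat p(y)$.

We use the exact E-step, $M=\infty$. A fixed point $\hat r=e^{-\hat g}$ then solves
$$
r\,\hat p=S(rA_r), \tag{3}
$$
and the weighted estimator is
$$
\hat\theta=\frac{\mathbb P_n[\delta\{1+\hat r(Y)\}\tau(Y)]}{\mathbb P_n[\delta\{1+\hat r(Y)\}]}.
$$

Informally, with $q=rA_r$, equation (3) reads $-\kappa q''+(\hat p/A_r-1)q\approx0$. The function $\hat p$ contains white noise of strength $n^{-1/2}$, which the smooth function $A_r$ cannot cancel. When $h^2$ is much smaller than $n^{-1/2}$, this noise determines the shape of $q$.

Our modification removes the noise and applies to the full model (1). Put
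$$
p_\phi(y)=\mathbb P_n\{\delta e^{-X_1^T\phi}\hat f(y\mid X)\},\qquad
\Psi(\phi,r)=\mathbb P_n[X_1\{1-\delta-\delta e^{-X_1^T\phi}\hat Fr(X)\}].
$$

- *Step 1:* Replace $r$ by $S(rA_r)/Sp_\phi$.
- *Step 2:* Update $\phi$ by solving $\Psi(\phi,r)=0$.

A fixed point $(\tilde\phi,\tilde r)$ solves
$$
r\,Sp_\phi=S(rA_r),\qquad \Psi(\phi,r)=0, \tag{4}
$$
and we estimate $\theta_0$ by $\tilde\theta=\mathbb P_n\{\delta\tau(Y)\}+\int\tau\tilde rA_{\tilde r}$.

**Remark 1.** In the outcome-only model, Step 1 is the original M-Step with each respondent's outcome replaced by draws from $\hat f(\cdot\mid x_i)$.

**Remark 2.** For fixed data, the finite-$M$ update takes values in the compact set $\mathcal K$ of Appendix A, and converges almost surely, uniformly on $\mathcal K$, to the exact update. Its fixed points therefore approach the solution set of (3). Hence the results on $\hat\theta$ also hold if $M$ grows sufficiently fast with $n$.

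## 4 Asymptotic Theory

We say that a function $v$ has *source* $s\in C^2[0,1]$ if, for all $y$,
$$
v(y)=E_0\{\beta(X)\mid Y=y\},\qquad\text{where }\beta(x)=E_0\{s(Y)\mid X=x\}.
$$
The conditions are as follows.

**(C1)** Model (1) holds, $X_1$ is bounded, and $g_0\in C^2[0,1]$.

**(C2)** $K$ is a symmetric probability density supported on $[-1,1]$ and nonincreasing on $[0,1]$, and $\sqrt K$ is Lipschitz on $\mathbb R$.

**(C3)** Uniformly in $x$ and in $\eta$ near $\eta_0$, the density $f(y\mid x;\eta)$ is bounded away from zero. It and its first two $\eta$-derivatives extend to uniformly bounded holomorphic functions of $y$ on a fixed complex neighborhood of $[0,1]$. Also $\hat\eta-\eta_0=\mathbb P_n\iota+o_p(n^{-1/2})$, where $\iota$ has mean zero and finite variance.

**(C4)** If $\mu$ is a finite signed measure and $F\mu(X)=0$ almost surely, then $\mu=0$.

**(C5)** $U$ has a source $s$.

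**(C6)** There are a positive $f_*\in C^1[0,1]$ and $c,C>0$ such that, for all $j\ge0$ and all $\mu$ of total variation at most one,
$$
\Big|\int y^jf_*\,d\mu\Big|\le(j+2)^{C(j+1)}[E\{F\mu(X)\}^2]^c .
$$

The biweight and triweight kernels satisfy (C2). Condition (C4) is completeness. Condition (C5) is a smooth version of the strong identification condition of Bennett et al. (2023). It is a real restriction, but it favors $\sqrt n$ estimation, so the failures below are not caused by an irregular target.

Condition (C6) is used only in Theorem 3(b). It holds if $f(y\mid x;\eta_0)\propto f_*(y)e^{t(x)y}$, where $t(X)$ is bounded and has a density bounded below on some interval. To see this, apply the two-constants theorem and Cauchy's estimates to the Laplace transform of $f_*\mu$.

In Lemma 1 through Corollary 4, we assume the **outcome-only model**, $h\to0$, and $nh\ge n^c$ for some $c>0$. The conclusions hold uniformly over all solutions of (3), in outer probability.

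**Lemma 1.** *Under (C1)–(C4), equation (3) has a positive solution with probability tending to one, and*
$$
\sup_{\|v\|_{C^1}\le1}\Big|\int v(\hat r-r_0)\Big|=o_p(1).
$$

The proof is in Appendix A. Our main theorem shows that this weak consistency can conceal a degenerate estimate. Define
$$
\lambda=\Big\{\frac{\log^2(nh^4)}{32\mu_2n^2h^2}\Big\}^{1/3},\qquad
B_1=\frac{\mu_2}2\int(sp'-s'p)r_0',\qquad B_2=\int(s-U)r_0\,p^{1/3}.
$$

**Theorem 2.** *Assume (C1)–(C4) and $\log\{1/(nh^4)\}/\log\log n\to\infty$.*

*(a) For every $\epsilon>0$ there are random sets $H_n$, of length at most $(nh^4)^{1/3-\epsilon}$, such that $\int_{[0,1]\setminus H_n}\hat r=o_p(1)$. Moreover $\max\hat r=(nh^4)^{-1/3+o_p(1)}$.*

*(b) We have $\sqrt n\lambda\to\infty$. If (C5) also holds, then*
$$
\hat\theta-\theta_0=\lambda\{B_2+o_p(1)\}.
$$

The proof is in Appendix B. By part (a), the estimated response probability tends to one in Lebesgue measure, whatever the true $g_0$ is.

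For larger bandwidths, let $\beta$ correspond to the source of $U$. Let $\dot\beta(x)$ be the derivative at $\eta_0$ of $\int sr_0f(\cdot\mid x;\eta)/\int r_0f(\cdot\mid x;\eta)$. Define the mean-zero variable
$$
\psi=\delta[\{1+r_0(Y)\}U(Y)-r_0(Y)s(Y)]+(1-\delta)\beta(X)+E\{(1-\delta)\dot\beta(X)\}^T\iota .
$$

**Theorem 3.** *Assume (C1)–(C5) and one of the following:*

*(a) $\liminf nh^4>0$;*

*(b) (C6) holds and $(\log n)^{-2+\epsilon}\le nh^4\to0$ for some $\epsilon>0$.*

*Then $\|\hat g-g_0\|_\infty=o_p(1)$ and*
$$
\hat\theta-\theta_0=\mathbb P_n\psi+B_1h^2+o_p(h^2+n^{-1/2}).
$$
*In case (b), $\sqrt n(\hat\theta-\theta_0)\to N(0,E\psi^2)$ in distribution.*

The proof is in Appendix C. Applying both theorems along subsequences gives the following.

**Corollary 4.** *Assume (C1)–(C5) and $B_1B_2\ne0$. If $\sqrt n(\hat\theta-\theta_0)$ has a centered normal limit, then $nh^4\to0$ and, for some $C$, eventually $nh^4\ge(\log n)^{-C}$. In particular, no bandwidth $h=cn^{-b}$ with $0<b<1$ gives such a limit:*

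- *for $b<1/4$, the error has exact order $n^{-2b}$;*
- *for $b=1/4$, the limit is $N(c^2B_1,E\psi^2)$;*
- *for $b>1/4$, the error has exact order $n^{-2(1-b)/3}(\log n)^{2/3}$.*

The modified algorithm needs no lower bound on the bandwidth.

**Theorem 5.** *Consider the full model (1) under (C1)–(C5), with any $h>0$ such that $nh^4\to0$. If $X_1$ is present, assume that $E_0(X_1\mid Y=\cdot)$ has a componentwise source $s_1$, and that*
$$
\mathcal I=E\{(1-\delta)\tilde X\tilde X^T\},\qquad \tilde X=X_1-E_0\{s_1(Y)\mid X\},
$$
*is nonsingular. Then, with probability tending to one, (4) has a solution with $|\tilde\phi-\phi_0|\le n^{-1/3}$. For every sequence of solutions with $\tilde\phi\to\phi_0$ in probability, $\sqrt n(\tilde\phi-\phi_0,\tilde\theta-\theta_0)$ has a centered normal limit. In the outcome-only model this applies to every sequence of solutions.*

The proof is in Appendix D.

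## 5 Example

The failure occurs for the ordinary mean under a linear logistic response mechanism. Let $\mathcal L_j$ be the orthonormal Legendre polynomials on $[0,1]$. Among nonrespondents, let $(X,Y)$ have density
$$
k(x,y)=\sum_{j\ge0}\eta_1^j\mathcal L_j(x)\mathcal L_j(y),\qquad 0<\eta_1<1/5.
$$
This function is analytic and has uniform marginals. It exceeds $1/8$ because $|\mathcal L_j|\le\sqrt{2j+1}$. Let $g_0$ be linear with slope $\eta_2>0$, and put $\rho=\mathrm{pr}(\delta=0)$. Then $f(y\mid x;\eta)\propto k(x,y)e^{\eta_2y}$ and $p=\rho e^{g_0}$.

Condition (C3) holds with the maximum likelihood estimator. Up to a factor bounded above and below,
$$
F\mu(x)=\sum_j\eta_1^j\mathcal L_j(x)\int\mathcal L_j(y)e^{\eta_2y}\,d\mu(y),
$$
which gives (C4) and (C6). For $\tau(y)=y$, Condition (C5) holds with $s(y)=\eta_1^{-2}(y-\frac12)+\frac12-\theta_0$. Since $p$ is increasing, $\theta_0>1/2$, and
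$$
B_1=\frac{\mu_2\rho\eta_2}2\{\eta_1^{-2}+\eta_2(\theta_0-\tfrac12)\}>0,\qquad
B_2=\rho(\eta_1^{-2}-1)\int(y-\tfrac12)p^{-2/3}<0 .
$$
Thus all the results of Section 4 apply. The rule-of-thumb order $h\asymp n^{-1/5}$ gives an error of order $n^{-2/5}$. The undersmoothed choice $h\asymp n^{-1/3}$ gives an error of order $n^{-4/9}(\log n)^{2/3}$, with the opposite sign.

Theorem 5 still applies if we add a bounded $X_1$ that, among nonrespondents, has nonsingular covariance and is independent of the other variables.

## 6 Discussion

When the variable being smoothed is the missing one, undersmoothing can make a kernel profile likelihood estimate of $g$ inconsistent. Under the conditions above, the $\sqrt n$ normality stated by Sang and Morikawa fails for power-law bandwidths and holds in a logarithmic window. After a small change to the algorithm, it holds for all undersmoothed bandwidths.

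Several questions remain open:

- The lower end of the window is determined only up to the power of $\log n$.
- The results concern fixed points. We do not prove that either iteration converges.
- The original algorithm is analyzed only without $X_1$.
- Unbounded outcomes are not covered.

## Appendix A: Preliminaries and Proof of Lemma 1

Constants $c,C$ may change between lines. Inequalities involving the data hold with probability tending to one, simultaneously for all solutions. We abbreviate $\iint K_h(y-z)(\cdots)\,dy\,dz$ to $\iint K_h(\cdots)$.

**Kernel bounds.** The function $m=S1$ lies in $[1/2,1]$ and equals 1 on $[h,1-h]$. Put
$$
Lv=Sv-mv,\qquad \Gamma v(y)=\tfrac12\int K_h(y-z)\{v(z)-v(y)\}^2dz,\qquad D(v)=\int\Gamma v=-\int vLv .
$$
The operator $L$ is symmetric. Taylor's formula gives
$$
\|Lv\|_\infty+\|Sv-v\|_1\le Ch\|v\|_{C^1},\qquad \|Lv\|_1\le Ch^2\|v\|_{C^2}. \tag{A.1}
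$$
Since $(Sv)'-m'v=\int K_h'(y-z)\{v(z)-v(y)\}dz$ and $|K'|\le C\sqrt K$, Cauchy–Schwarz gives
$$
|(Sv)'-m'v|+|(Sv/m)'|\le Ch^{-1}(\Gamma v)^{1/2}. \tag{A.2}
$$

**Sampling errors.** Define the signed measure $\xi$ by $\int v\,d\xi=\mathbb P_n\{\delta v(Y)\}-\int vp$, so that $\hat p=Sp+S\xi$. Let $\zeta=\{\log n/(nh)\}^{1/2}$. Bernstein's inequality, a union bound over intervals $I$, and integration by parts give
$$
\sup_{|I|\le2h}|\xi(I)|\le Ch\zeta,\qquad |S\xi|+h|(S\xi)'|\le C\zeta. \tag{A.3}
$$
We also use the following fact, obtained by taking second moments in a Sobolev norm.

**(F)** Consider a sample average of uniformly bounded holomorphic functions of $y$, or of $(y,y')$, that are uniformly Lipschitz in $\eta$. Its value at $\hat\eta$ differs from its expectation at $\eta_0$ by $O_p(n^{-1/2})$ in $C^1$.

Once Lemma 1 is proved, the integral of such a difference against $\hat r-r_0$ is $o_p(n^{-1/2})$. By (2), one such difference is $A_0-p$, where $A_0=A_{r_0}$.

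**Existence.** We have $\int rA_r=\mathbb P_n(1-\delta)$ and $c\le\hat p\le C$. Hence $r\mapsto S(rA_r)/\hat p$ maps every nonzero continuous $r\ge0$ into a set $\mathcal K$ of nonnegative functions with integral in $[c,C]$ and Lipschitz constant at most $C/h^2$. This set is compact and convex, so Schauder's theorem gives a solution.

For any solution $r$, write
$$
A=A_r,\qquad q=rA,\qquad a=A-p,\qquad \alpha=\|a\|_{C^1}.
$$
By (C3), $A$ is bounded below and has a uniformly bounded holomorphic extension. Equation (3) gives $q\asymp Sq$. For some fixed $j$, the kernel of $S^j$ is at least $c/h$ at distances up to $2h$. Thus $q(y)\ge cS^jq(y)\ge cSq(z)$ for $|y-z|\le h$, and
$$
r(y)\asymp r(z)\qquad(|y-z|\le h). \tag{A.4}
$$
In particular, $r>0$.

**The ground state identity.** Put $W=m-\hat p/A$. Then (3) becomes
$$
Lq=-Wq,\qquad AW=ma-Lp-S\xi. \tag{A.5}
$$
So $\int Wq=0$. Multiplying the first equation by $\chi^2q$, for any bounded $\chi$, gives
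$$
D(\chi q)-\int W\chi^2q^2=R(\chi):=\tfrac12\iint K_h\,q(y)q(z)\{\chi(y)-\chi(z)\}^2\ge0. \tag{A.6}
$$
Apply $\|w\|_\infty^2\le\|w\|_2^2+2\|w\|_2\|w'\|_2$ to $w=Sq/m\asymp q$, and use (A.2) and $\|q\|_2^2\le\|q\|_\infty$. For $\nu\ge h^2$, this shows that
$$
D(q)\le\nu\|q\|_2^2\quad\Longrightarrow\quad\|q\|_\infty\le C\nu^{1/2}/h. \tag{A.7}
$$

**Consistency.** Let $\varepsilon_n=h^{2/3}+\zeta$. In (A.6), take $\chi q$ to be a tent function of width $h^{2/3}$ with an arbitrary center. Then $D(\chi q)\le Ch^{2/3}\|\chi q\|_2^2$. Since $a$ is uniformly Lipschitz, (A.5) gives $a\le C\varepsilon_n$ and $W\le C\varepsilon_n$ everywhere. As $D(q)=\int Wq^2$, (A.7) yields
$$
h\|r\|_\infty\le C\varepsilon_n^{1/2}. \tag{A.8}
$$
Also $\int Wq=0$ gives $|\int mra|\le C\varepsilon_n$. Together with the upper bound on $a$, this gives $\int r|a|\le C\varepsilon_n$. Therefore
$$
\Delta^2:=\int(r_0-r)(A-A_0)=\mathbb P_n\Big[(1-\delta)\frac{\{\hat F(r-r_0)\}^2}{\hat Fr\,\hat Fr_0}\Big]\le C\varepsilon_n+C\|A_0-p\|_\infty. \tag{A.9}
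$$
By (F), $E\{F(r-r_0)(X)\}^2=O_p(\varepsilon_n)$. Bounded sets of measures are relatively weakly compact. The map $\mu\mapsto E\{F\mu(X)\}^2$ is weakly continuous on them and, by (C4), vanishes only at zero. This proves Lemma 1. ∎

**Bounds on $\alpha$.** Cauchy–Schwarz gives $\alpha\le C\Delta+\|A_0-p\|_{C^1}=o_p(1)$. With $\|a\|_*=\sup\{|\int va|:\|v\|_{C^2}\le1\}$, we also have
$$
\alpha\le C\log^8(1/h)\|a\|_*+h^3. \tag{A.10}
$$
Indeed, by analyticity, some polynomial $\Pi$ of degree $k\le C\log(1/h)$ has $\|a-\Pi\|_{C^1}\le h^4$. The Nikolskii and Markov inequalities give
$$
\|\Pi\|_\infty^2\le Ck^2\|\Pi\|_2^2\le Ck^2\|\Pi\|_*\|\Pi\|_{C^2}\le Ck^6\|\Pi\|_*\|\Pi\|_\infty .
$$
One more use of Markov's inequality proves (A.10).

**Expansion of the estimator.** Suppose $U$ has source $s$. By (2), $pU=E\{(1-\delta)\beta f(\cdot\mid X;\eta_0)/Fr_0\}$, so $U$ is analytic. With $\hat\beta=\hat F(sr_0)/\hat Fr_0$,
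$$
\int sr_0(A_0-A)=\mathbb P_n\{(1-\delta)\hat\beta\,\hat F(r-r_0)/\hat Fr\}.
$$
Replacing the last denominator by $\hat Fr_0$ costs $O(\Delta^2)$. Fact (F) then gives
$$
\int Up(r-r_0)=\int sr_0(A_0-A)+O(\Delta^2)+o_p(n^{-1/2}). \tag{A.11}
$$

Next, since $r=Sq/\hat p$,
$$
\int Ur\,d\xi=\int q(z)\Big\{\int K_h(y-z)\frac{U(y)}{\hat p(y)}\,\xi(dy)\Big\}dz .
$$
By (A.3) and integration by parts, the inner integral is $(U/p)(z)S\xi(z)+O\{\zeta(\zeta+h)\}$ on $[2h,1-2h]$, and is $O(\zeta)$ everywhere. The same bound with $U=1$ and Lemma 1 show that the denominator of $\hat\theta$ tends to one. Since $\int U(1+r_0)p=0$ and $q/p=r(1+a/p)$, we obtain
$$
\begin{aligned}
\{1+o_p(1)\}(\hat\theta-\theta_0)={}&\int U\,d\xi+\int sr_0(A_0-p)-\int sr_0a+\int UrS\xi\\
&+O\{\Delta^2+\zeta(\zeta+\alpha+h\|r\|_\infty)\}+o_p(n^{-1/2}).
\end{aligned} \tag{A.12}
$$
Finally, (A.5) gives $\int UrS\xi=\int Ur(ma-Lp)+\int qLU$. By (A.1),
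$$
\int UrS\xi=\int Ura+O\{(h\alpha+h^2)\|r\|_\infty\}. \tag{A.13}
$$

## Appendix B: Proof of Theorem 2

Put $N=\frac13\log\{1/(nh^4)\}$ and $\ell=(\kappa/\lambda)^{1/2}$. Direct calculation gives
$$
n\ell\lambda^2=3N/8,\qquad \ell\asymp N^{-1/3}e^{-N},\qquad h\asymp\ell\lambda^{1/2},\qquad \zeta^2\le C\lambda^{3/2}\log n,\qquad\lambda\le n^{-c}. \tag{B.1}
$$
In particular, $\sqrt n\lambda\to\infty$. By assumption, $\log n=e^{o(N)}$. Define
$$
\|\varphi\|_\lambda^2=D(\varphi)+\lambda\|\varphi\|_2^2,\qquad
\mathcal H_t(\varphi)=\int p\,\Gamma\varphi+\int\varphi^2S\xi+t\lambda\int mp^{1/3}\varphi^2 .
$$
The next lemma shows that $t=1$ is the threshold for positivity of $\mathcal H_t$. The constant agrees with McKean (1994). Reducing such a problem to a Sobolev inequality on boxes is a familiar method for random potentials; see Chen (2014).

**Lemma 6.** *Each statement holds, for some $c>0$, with probability tending to one.*

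*(i) Fix $t>0$ and $0<\omega<t^{3/2}$. There is a union $H$ of at most $e^{(1-\omega)N}$ intervals, each of length at most $\ell/c$, such that $\mathcal H_t(\varphi)\ge c\|\varphi\|_\lambda^2$ for all $\varphi\in L^2$ vanishing on $H$. For $t>1$, we may thus take $H$ empty.*

*(ii) Fix $0<t<1$. Every interval of length $e^{-cN}$ in $[0,1]$ supports a bounded $\varphi\ne0$ with $\mathcal H_t(\varphi)\le-c\|\varphi\|_\lambda^2$.*

*Proof.* We use two classical results. The first is the inequality
$$
(4/\sqrt3)\|\varphi\|_4^2\le\|\varphi'\|_2^2+\|\varphi\|_2^2
$$
on $\mathbb R$, with equality at $\varphi=\mathrm{sech}$ (Sz.-Nagy, 1941). After rescaling and using (B.1), it becomes the sharp inequality
$$
(2t^{3/2}N\bar p/n)^{1/2}\|\varphi\|_4^2\le\kappa\bar p\|\varphi'\|_2^2+t\lambda\bar p^{1/3}\|\varphi\|_2^2 \tag{B.2}
$$
for any constant $\bar p>0$. The extremal function has width of order $\ell$.

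The second is that the uniform empirical process can be coupled with a Brownian bridge with uniform error $O_p(n^{-1/2}\log n)$ (Komlós, Major and Tusnády, 1975). By (A.3), $\int_IS\xi=\xi(I)+O(h\zeta)$. Hence there is a Brownian motion $\mathbb B$ such that, uniformly over intervals of length $O(\ell)$,
$$
\int_IS\xi=n^{-1/2}\int_I\sqrt p\,d\mathbb B+o_p\{(\ell/n)^{1/2}\}. \tag{B.3}
$$
Here we used $h\zeta+\ell n^{-1/2}+n^{-1}\log n=o\{(\ell/n)^{1/2}\}$.

*(i)* We first replace $\varphi$ by a differentiable function. Let $K^*(y)=\mu_2^{-1}\int_{|y|}^\infty zK(z)\,dz$ be the zero-bias density of $K$ (Goldstein and Reinert, 1997). It satisfies $K^{*\prime}(y)=-yK(y)/\mu_2$ and $K^*\le K/\mu_2$. Extend $\varphi$ by reflection at 0 and 1, and put $\tilde\varphi=K_h^**\varphi$. Cauchy–Schwarz and the monotonicity of $K$ give
$$
\kappa\tilde\varphi'^2\le\Gamma\varphi\ \text{ on }[h,1-h],\qquad \kappa\tilde\varphi'^2\le2\Gamma\varphi\ \text{ on }[0,1],\qquad\|\tilde\varphi-\varphi\|_2^2\le CD(\varphi).
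$$
Thus $\|\varphi^2-\tilde\varphi^2\|_1\le C\lambda^{-1/2}\|\varphi\|_\lambda^2$. Since $\zeta+\lambda=o(\lambda^{1/2})$, replacing $\varphi$ by $\tilde\varphi$ in the last two terms of $\mathcal H_t$ costs $o(1)\|\varphi\|^2_\lambda$.

Fix a small $\gamma>0$ and divide $[0,1]$ into equal cells of length asymptotic to $\gamma\ell$. Let $\bar\xi$ be the cellwise average of $S\xi$. The primitive of $S\xi-\bar\xi$ vanishes at the cell endpoints. By (B.3) and Lévy's modulus of continuity, it is bounded by $C(\gamma\ell N/n)^{1/2}\le C\gamma^{1/2}\lambda\ell$, with $C$ independent of $\gamma$. Integration by parts gives
$$
\Big|\int\tilde\varphi^2(S\xi-\bar\xi)\Big|\le C\gamma^{1/2}\|\varphi\|_\lambda^2 .
$$

Choose functions $\chi_j$ with $\sum\chi_j^2=1$ and $\sum\chi_j'^2\le C\gamma^2/\ell^2$. Each is supported on a block of cells of total length of order $\ell/\gamma$, and the blocks have bounded overlap. All blocks except the two end blocks lie in $[h,1-h]$. Put $\varphi_j=\chi_j\tilde\varphi$, so that
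$$
\sum\varphi_j'^2=\tilde\varphi'^2+\tilde\varphi^2\sum\chi_j'^2 .
$$
On the two end blocks, $\sup|\bar\xi|=O_p\{(n\ell)^{-1/2}\}=o_p(\lambda)$.

Let $p_j$ be a value of $p$ on block $j$. By (B.3), the integral of $\bar\xi^2$ over the block is $p_jn^{-1}\sum\{Z_I+o_p(1)\}^2$, uniformly in $j$. The sum has a bounded number of terms, and the $Z_I$ are independent standard normal variables.

Fix $\omega<\omega'<\omega''<t^{3/2}$, and call a block exceptional if $\sum Z_I^2>2\omega'N$. The expected number of exceptional blocks is $e^{(1-\omega'+o(1))N}$. By Markov's inequality, their $h$-neighborhood $H$ has the required form.

If $\varphi$ vanishes on $H$, then $\varphi_j=0$ for each exceptional block. For each remaining inner block, Cauchy–Schwarz and (B.2) give
$$
\Big|\int\varphi_j^2\bar\xi\Big|\le(1-c_1)\{\kappa p_j\|\varphi_j'\|_2^2+t\lambda p_j^{1/3}\|\varphi_j\|_2^2\},\qquad 1-c_1=(\omega''/t^{3/2})^{1/2}.
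$$
We sum over blocks, recalling that $m=1$ on the inner ones. This gives
$$
\Big|\int\varphi^2S\xi\Big|\le(1-c_1)\Big\{\int p\,\Gamma\varphi+t\lambda\int mp^{1/3}\varphi^2\Big\}+\{C\gamma^{1/2}+o_p(1)\}\|\varphi\|^2_\lambda .
$$
Taking $\gamma$ small proves (i).

*(ii)* Fix $\omega\in(t^{3/2},1)$ and $0<c<1-\omega$. Partition $[0,1]$ into intervals of length asymptotic to $e^{-cN}/3$, and let $\bar p$ be a value of $p$ on one of them. By the sharpness of (B.2), a smoothly truncated extremal function $\varphi$, of height one and width $O(\ell)$, satisfies
$$
(2\omega N\bar p/n)^{1/2}\|\varphi\|_4^2\ge(1+c_2)\{\kappa\bar p\|\varphi'\|_2^2+t\lambda\bar p^{1/3}\|\varphi\|_2^2\} \tag{B.4}
$$
for a fixed $c_2>0$.

The interval contains $e^{(1-c+o(1))N}$ disjoint translates of $\varphi$. The corresponding variables $n^{-1/2}\int\varphi^2\sqrt p\,d\mathbb B$ are independent centered normals with variance $\{1+o(1)\}\bar p\|\varphi\|_4^4/n$. Each lies below minus the left side of (B.4) with probability $e^{-(\omega+o(1))N}$. The probability that none does is at most $\exp(-e^{c'N})$ for some $c'>0$.

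A union bound therefore gives such a translate in every interval of the partition. By (B.3), the error in replacing the normal variable by $\int\varphi^2S\xi$ is $o_p(\lambda\ell)$. Since $D(\varphi)\le\kappa\|\varphi'\|_2^2$, (ii) follows after decreasing $c$. ∎

*Proof of Theorem 2.* Put $V_t=-a-t\lambda p^{1/3}$, $V=V_1$ and $\bar\alpha=\alpha+\lambda$. For bounded $\chi$, let $\varphi=\chi q/\sqrt A$. Since $\alpha=o_p(1)$ and $h^2=o(\lambda)$,
$$
D(\sqrt A\varphi)=\int p\,\Gamma\varphi+o_p(1)\|\varphi\|_\lambda^2 .
$$
Symmetrization gives $|\int\varphi^2Lp|\le Ch\|\varphi\|_2D(\varphi)^{1/2}$. So (A.5) and (A.6) give, uniformly in $\chi$,
$$
0\le R(\chi)=\mathcal H_t(\varphi)+\int mV_t\varphi^2+o_p(1)\|\varphi\|_\lambda^2. \tag{B.5}
$$
Taking $\chi=1$ and $t=2$, Lemma 6(i) shows that $D(q)\le C\bar\alpha\|q\|_2^2$. By (A.7),
$$
\|q\|_2^2\le\|q\|_\infty\le C\bar\alpha^{1/2}/h. \tag{B.6}
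$$

*Step 1: $V$ is almost nonnegative.* Fix $\epsilon\in(0,1)$. By Lemma 6(ii) and (B.5), $V_{1-\epsilon}$ is positive somewhere in every interval of length $e^{-cN}$. Its Lipschitz constant is at most $C\bar\alpha$. Hence, with $C$ independent of $\epsilon$,
$$
V\ge-C\epsilon\lambda-C\bar\alpha e^{-cN}. \tag{B.7}
$$

*Step 2: $r$ has little mass where $V$ is large.* Let $t=1+\epsilon$, $\nu=\bar\alpha e^{-N/8}$ and $\chi=\min\{1,(V_t/\nu-1)_+\}$. Then $\chi$ has Lipschitz constant at most $Ce^{N/8}$, and $V_t\ge\nu$ on its support. Lemma 6(i) and (B.5) give
$$
c\nu\|\chi q\|_2^2\le R(\chi)\le Ch^2e^{N/4}\|q\|_2^2 .
$$
By (B.6), $\|\chi q\|_2^2\le Ce^{3N/8}\ell\le e^{-N/2}$. Where $\chi<1$ we have $V_t\le2\nu$. Therefore
$$
\int rV_+\le C\epsilon\lambda+C\bar\alpha e^{-N/8}. \tag{B.8}
$$

*Step 3: $V$ is negligible.* The definition of $\Delta^2$, Lemma 1 and (F) give
$$
\Delta^2+\int r_0V=\int rV+o_p(\lambda).
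$$
Together with (B.7) and (B.8), this yields
$$
\Delta^2+\int(r_0+r)|V|\le C\epsilon\lambda+C\bar\alpha e^{-cN}+o_p(\lambda).
$$
By (A.10), $\bar\alpha\le C(\log n)^8(\|V\|_1+\lambda)$. Since $(\log n)^8e^{-cN}\to0$, the term in $\bar\alpha$ can be absorbed. As $\epsilon$ is arbitrary,
$$
\Delta^2+\int(r_0+r)|V|=o_p(\lambda),\qquad\bar\alpha\le C\lambda(\log n)^8,\qquad\inf V\ge-o_p(\lambda). \tag{B.9}
$$

*Step 4: proof of (b).* By (B.1), (B.6) and (B.9), the remainders in (A.12) and (A.13) are $o_p(\lambda)$. The first two terms of (A.12) are $O_p(n^{-1/2})$. Substituting $a=-\lambda p^{1/3}-V$ and using Lemma 1,
$$
-\int sr_0a+\int Ura=\lambda\int(s-U)r_0p^{1/3}+o_p(\lambda).
$$
This proves (b).

*Step 5: proof of (a).* We use a cutoff argument in the manner of Agmon (1982). Fix $t<1$ and $\omega<t^{3/2}$, and take $H$ from Lemma 6(i). By (B.9), $V_t\ge0$. So (B.5) gives $c\lambda\|\chi q\|_2^2\le R(\chi)$ whenever $\chi$ vanishes on $H$.

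Let $w=e^{\epsilon N}\ell$ and $\chi_j(y)=\min[1,\{\mathrm{dist}(y,H)/w-2j\}_+]$ for $j\ge0$. If $|y-z|\le h$ and $\chi_j(y)\ne\chi_j(z)$, then $\chi_{j-1}=1$ at both points. Hence
$$
\|\chi_jq\|_2^2\le\frac{Ch^2}{\lambda w^2}\|\chi_{j-1}q\|_2^2\le Ce^{-2\epsilon N}\|\chi_{j-1}q\|_2^2 .
$$
By (B.6) and (B.9), $\|q\|_2^2\le\|q\|_\infty\le e^{(1+o(1))N}$. So $\|\chi_jq\|_2\to0$ for a fixed $j>1/\epsilon$.

The set $\{\chi_j<1\}$ has length at most $Ce^{-(\omega-\epsilon)N}$. Since $\omega$ can be arbitrarily close to one, the first claim follows. It implies the lower bound on $\max r$, because $\int r\ge c$. The upper bound was just shown. ∎

## Appendix C: Proof of Theorem 3

Put $u=\log(r/r_0)$, $\mathcal E=D(u)$ and $\varrho=h^2+n^{-1/2}$. In both cases of the theorem, $\zeta\le h^{2/3}$, $\zeta^2=o(n^{-1/2})$ and $h\zeta=o(\varrho)$.

*Step 1: two identities.* Let $Q=r_0A$ and $d=u(z)-u(y)$. Equation (3) says that $r_0(y)\hat p(y)=\int K_h(y-z)Q(z)e^d\,dz$. Hence
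$$
\int v(r_0\hat p-SQ)=\Lambda_1(v)+\Lambda_2(v), \tag{C.1}
$$
where
$$
\Lambda_1(v)=\iint K_h\,v(y)Q(z)\,d,\qquad\Lambda_2(v)=\iint K_h\,v(y)Q(z)(e^d-1-d).
$$
By (A.4), $d$ is bounded on the support of the kernel. So $\Lambda_2(1)\ge c\mathcal E$ and $|\Lambda_2(v)|\le C\|v\|_\infty\mathcal E$. Symmetrization and the formula $\Lambda_1(v)=\int u(QLv-vLQ)$ give, respectively, the two bounds in
$$
|\Lambda_1(v)|\le C\|v\|_{C^2}\min(h\mathcal E^{1/2},h^2\|u\|_\infty).
$$
Also,
$$
\int v\{r_0Sp-S(r_0p)\}=\tfrac12\iint K_h\{v(y)p(z)-v(z)p(y)\}\{r_0(y)-r_0(z)\}.
$$
Expanding this expression turns (C.1) into
$$
\int vr_0a=\int vr_0S\xi+\kappa\int(v'p-vp')r_0'-\Lambda_1(v)-\Lambda_2(v)+O\{(h\alpha+h^3)\|v\|_{C^2}\}. \tag{C.2}
$$
Take the supremum over $v$, apply (A.10), and absorb the term $h\alpha$. This gives
$$
\alpha\le C\log^8(1/h)(\mathcal E+h^2+\|S\xi\|_*). \tag{C.3}
$$
Integration by parts shows that $\|S\xi\|_*=O_p(n^{-1/2})$.

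For $v=1$, the left side of (C.1) equals $\int(r-r_0)AW$, because $\int Wq=0$. By (A.5) and the definition of $\Delta^2$,
$$
c\mathcal E+\Delta^2\le|\Lambda_1(1)|+C(h^2+h\alpha)\|r-r_0\|_\infty+\Big|\int(r-r_0)S\xi\Big|+\Big|\int(r-r_0)(A_0-p)\Big|. \tag{C.4}
$$
By (A.8) and (C.3), $h\alpha\|r-r_0\|_\infty=o(1)(\mathcal E+h^2+\|S\xi\|_*)$.

*Step 2: a bound on $\|r\|_\infty$.* There are odd integers $J\to\infty$ such that $hJ^4\to0$, $\sqrt nh^2J/\log J\to\infty$, and
$$
\sup\Big\{\Big|\int\Pi f_*(r-r_0)\Big|:\deg\Pi\le2J,\ \|\Pi\|_\infty\le1\Big\}=o_p(J^{-2}). \tag{C.5}
$$
In case (a), take $f_*=1$, use Lemma 1, and let $J$ grow slowly. In case (b), take $J\sim c_0\log n/\log\log n$. The absolute values of the coefficients of $\Pi$ sum to at most $C^J$. So (C6) and (A.9) bound the supremum by $e^{CJ\log J}O_p(n^{-c})$, which suffices when $c_0$ is small.

Let $\mathcal T_J$ be the Chebyshev polynomial, and put $\Pi_z(y)=[\mathcal T_J(y-z)/\{J(y-z)\}]^2$. This polynomial is at most $\min\{1,(J|y-z|)^{-2}\}$, and is at least $4/\pi^2$ for $|y-z|\le1/J$. Thus (C.5) gives $\int_Ir\le C/J$ for every interval $I$ of length at most $1/J$.

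Since $\alpha+\zeta=o_p(1)$, equation (3) gives $u=\log(Se^u/m)+o_p(1)$ uniformly. Put $T=\mathcal E/(h^2J)$. By (A.2) and (A.4),
$$
|u(y)-u(z)|\le o_p(1)+C(TJ|y-z|)^{1/2}. \tag{C.6}
$$
So $r\ge c\|r\|_\infty$ on an interval of length $1/\{J(1+T)\}$. Therefore
$$
\|r\|_\infty\le C(1+T). \tag{C.7}
$$

*Step 3: the noise term.* We claim that, for $v=1$ and $v=U$,
$$
\int v(r-r_0)S\xi=o_p(1)(\mathcal E+\varrho). \tag{C.8}
$$
Let $w=S(r-r_0)$ and $\Xi(y)=\int_{[0,y]}(v/f_*)\,d\xi$. By (A.3), the left side of (C.8) is $\int wf_*\,d\Xi+O(h\zeta)$.

The oscillation of $\Xi$ over intervals of length $1/J$ is $O_p[\{\log J/(nJ)\}^{1/2}]$. This follows from the coupling used in Appendix B and Lévy's modulus. Jackson's theorem, applied to a piecewise linear interpolant, gives a polynomial $\Pi$ of degree $J$ with $\|\Xi-\Pi\|_\infty$ of the same order. In particular, $\|\Pi\|_\infty=O_p(n^{-1/2})$. By (A.1), (C.5), (C.7) and Markov's inequality,
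$$
\int wf_*\Pi'=\int(r-r_0)f_*\Pi'+O\{hJ^4\|\Pi\|_\infty(1+T)\}=o_p(n^{-1/2})(1+T).
$$
By (A.2), (A.4) and $\|r\|_2^2\le C(1+T)$,
$$
\|w\|_\infty+\|w'\|_1\le C\|r\|_\infty+Ch^{-1}\|r\|_2\mathcal E^{1/2}\le C\{1+J^{1/2}(T^{1/2}+T)\}.
$$
Integration by parts therefore gives
$$
\int wf_*\,d(\Xi-\Pi)=O_p\{(\log J/n)^{1/2}\}\,(J^{-1/2}+T^{1/2}+T).
$$
Since $T\log J=o(1)\sqrt n\,\mathcal E$, these bounds prove (C.8).

*Step 4: conclusion.* Substituting (C.7), (C.8) and (F) in (C.4) gives $\mathcal E+\Delta^2\le Ch^2+o_p(\varrho)$. Hence $T=o_p(1)$, and $r$ is bounded.

Consider the probability density proportional to $\Pi_zf_*r_0$. By (C.5), $e^u$ has mean $1+o_p(1)$ under it, uniformly in $z$. It puts mass at most $C/k$ outside $|y-z|\le k/J$. Together with (C.6), this gives $\|u\|_\infty=o_p(1)$.

A second use of (C.4) now gives $\mathcal E+\Delta^2=o_p(\varrho)$, and so $\alpha^2=o_p(\varrho)$. By (C.2) and (C.8),
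$$
-\int sr_0a+\int UrS\xi=\int(U-s)r_0S\xi+B_1h^2+o_p(\varrho).
$$
For a fixed continuous $v$, a variance bound gives $\int vS\xi=\int v\,d\xi+o_p(n^{-1/2})$. Also $\int sr_0A_0=\mathbb P_n\{(1-\delta)\hat\beta\}$. Substituting in (A.12) and expanding $\hat\beta$ in $\hat\eta$ completes the proof. ∎

## Appendix D: Proof of Theorem 5

Let $\phi\to\phi_0$ in probability, and let $r$ be any solution of the first equation in (4). Write $\mathrm{rem}$ for any term of order $O_p(|\phi-\phi_0|^2)+o_p(n^{-1/2})$.

*Step 1: bounds for a given $\phi$.* The equation is (3) with $p$ replaced by $p_\phi$ and $\xi=0$. The function $p_\phi$ is bounded below and has a uniformly bounded holomorphic extension, and $\|A_0-p_\phi\|_{C^1}=o_p(1)$. Hence the proofs of Lemma 1, (A.13) and (C.1)–(C.7) apply with $a=A-p_\phi$, $\zeta=0$ and a slowly growing $J$. The condition $\sqrt nh^2J/\log J\to\infty$ is not used in those proofs. They give
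$$
\mathcal E+\Delta^2\le Ch^2+C\Big|\int(r-r_0)(A_0-p_\phi)\Big|,\qquad
\Big|\int vr_0a\Big|+\Big|\int Ura\Big|\le C(\mathcal E+h^2) \tag{D.1}
$$
for each fixed $v\in C^2$.

By (F) in two variables, $\mathbb P_n[\delta\{\hat F(r-r_0)\}^2]\le C\Delta^2+o_p(n^{-1/2})$. Moreover,
$$
\int(r-r_0)(A_0-p_\phi)=\mathbb P_n\{\delta(e^{-X_1^T\phi_0}-e^{-X_1^T\phi})\hat F(r-r_0)\}+o_p(n^{-1/2}).
$$
Since $h^2=o(n^{-1/2})$, Cauchy–Schwarz shows that all the quantities in (D.1) are $\mathrm{rem}$.

*Step 2: linearization.* For a function $b$ of $x$, define
$$
G_\phi(b)=\mathbb P_n[b(X)\{1-\delta-\delta e^{-X_1^T\phi}\hat Fr_0(X)\}].
$$
For fixed bounded $b$, (2) and (C3) show that $G_{\phi_0}(b)$ is asymptotically linear with mean zero, and that
$$
G_\phi(b)=G_{\phi_0}(b)+E\{(1-\delta)bX_1^T\}(\phi-\phi_0)+\mathrm{rem}.
$$
The derivation of (A.11), with the population function $p$, holds in the full model. Also $\int sr_0(A_0-p_\phi)=G_\phi(\hat\beta)=G_\phi(\beta)+o_p(n^{-1/2})$. Step 1 therefore gives
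$$
\int Up(r-r_0)=G_\phi(\beta)+\mathrm{rem}. \tag{D.2}
$$
The same holds with $U$ and $\beta$ replaced by $E_0(X_1\mid Y=\cdot)$ and $\beta_1=E_0\{s_1(Y)\mid X\}$. By (F) and Step 1,
$$
\Psi(\phi,r)=G_\phi(X_1)-\int E_0(X_1\mid Y=\cdot)\,p\,(r-r_0)+\mathrm{rem}=G_\phi(\tilde X)+\mathrm{rem}.
$$
Since $E_0(\tilde X\mid Y)=0$, we have $E_0(\tilde X\beta_1^T)=E_0\{\tilde Xs_1(Y)^T\}=0$. Hence
$$
\Psi(\phi,r)=G_{\phi_0}(\tilde X)+\mathcal I(\phi-\phi_0)+\mathrm{rem}. \tag{D.3}
$$

*Step 3: existence.* Let $\mathrm{proj}$ be the projection onto the ball $\{|\phi-\phi_0|\le n^{-1/3}\}$. By Schauder's theorem, the map
$$
(\phi,r)\mapsto\big(\mathrm{proj}\{\phi-\mathcal I^{-1}\Psi(\phi,r)\},\ S(rA_r)/Sp_\phi\big)
$$
has a fixed point in the product of this ball and $\mathcal K$. At that point, (D.3) gives $\phi-\mathcal I^{-1}\Psi(\phi,r)=\phi_0+O_p(n^{-1/2})$. With probability tending to one the projection is inactive, and so $\Psi(\phi,r)=0$.

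*Step 4: normality.* For any consistent sequence of solutions, (D.3) gives
$$
\tilde\phi-\phi_0=-\mathcal I^{-1}G_{\phi_0}(\tilde X)+o_p(n^{-1/2}).
$$
Then $\|p_{\tilde\phi}-p\|_{C^1}=O_p(n^{-1/2})$. Since $\tilde\theta-\theta_0=\mathbb P_n\{\delta U(Y)\}+\int U\tilde rA_{\tilde r}$, (D.1) and (D.2) yield
$$
\tilde\theta-\theta_0=\mathbb P_n[\delta\{U(Y)+e^{-X_1^T\tilde\phi}\hat F(Ur_0)(X)\}]+G_{\tilde\phi}(\beta)+o_p(n^{-1/2}).
$$
The leading terms are sample averages that depend smoothly on $(\tilde\phi,\hat\eta)$ and have mean zero at $(\phi_0,\eta_0)$. Taylor expansion and the central limit theorem complete the proof. ∎
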